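# Polynomial Regret of Information-Directed Sampling in Independent-Arm Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-directed sampling (IDS) selects actions by minimizing the ratio of squared posterior regret to information about the optimal action. Russo and Van Roy asked whether it attains the Lai–Robbins bound when the arms are independent. We answer this question for Bernoulli and Gaussian rewards. With two arms it does. With three or more arms it does not, and its regret on a fixed instance can grow polynomially.

The cause is a tie between arms. If the two best arms are tied, IDS explores every suboptimal arm exactly half as much as the Lai–Robbins bound requires. If instead the means satisfy $\mu_1>\mu_2=\mu_3$, its regret is $T^{1/2+o(1)}$ for Gaussian rewards. For Bernoulli rewards it is $T^{\max\{0,\,1-r/2\}+o(1)}$, where $r=\log(1-\mu_1)/\log(1-\mu_2)$. The polynomial lower bounds persist for nearly tied arms. These results hold for both the mutual-information and the variance-based versions of IDS, computed exactly. Measuring information about the whole parameter also leads to polynomial regret. Mixing IDS with any fixed amount of Thompson Sampling restores optimality on every instance.

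## 1 Introduction

A learner in a stochastic multi-armed bandit must sample each arm often enough to rule out that it is the best. Lai and Robbins (1985) made this requirement exact. A policy whose regret is subpolynomial on every instance must sample each suboptimal arm at a logarithmic rate, with a constant set by a Kullback–Leibler divergence. Policies that match this constant on every instance are called asymptotically optimal. Examples include KL-UCB (Cappé et al., 2013) and Thompson Sampling (Kaufmann et al., 2012; Agrawal and Goyal, 2013).

Information-directed sampling (Russo and Van Roy, 2018) is a Bayesian policy that minimizes the information ratio in every round. This ratio compares squared expected regret with the information gained about the optimal action. The ratio of IDS is never larger than that of Thompson Sampling, so IDS inherits the Bayesian regret bounds of Russo and Van Roy (2016). It also performs very well in simulations. Russo and Van Roy (2018) report experiments suggesting that it attains the Lai–Robbins bound for independent arms, and they leave this as an open question.

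Kirschner et al. (2021) give the closest positive result. They construct a frequentist variant of IDS that is asymptotically optimal for linear bandits with a unique optimal action. Their policy uses confidence-based gap estimates, a specially designed information gain, and a separate test for when to exploit. Its analysis therefore does not cover the original Bayesian policy.

Polynomial regret caused by rare underestimation of the best arm has been seen elsewhere. Honda and Takemura (2014) show that certain priors cause it for Thompson Sampling with Gaussian rewards of unknown variance. Fan and Glynn (2021) use a change of measure to show that asymptotically optimal policies have heavy regret tails, with exponents given by ratios of divergences. We use the same change of measure. In our setting the failure comes from minimizing the information ratio, and it occurs under the standard priors.

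The mechanism is as follows. When two leading arms have equal means, the posterior regret of every action stays of order at least $t^{-1/2}$, up to subpolynomial factors. Comparing the tied arms then supplies information cheaply. IDS prefers this information to sampling any clearly trailing arm whose probability of being optimal is much below $t^{-1/2}$. The Lai–Robbins bound requires sampling such an arm until that probability is about $t^{-1}$.

Our contributions are the following.

- We determine the regret of IDS in the presence of ties. A tie for first place halves the Lai–Robbins constant. A tie for second place can produce polynomial regret, and we find its exact exponent. Hence IDS is not asymptotically optimal with any $K\ge3$ arms.
- We complete the classification by showing that IDS attains the Lai–Robbins constant on the remaining instances. The one exception is a boundary case for Bernoulli rewards, where we prove only that the regret is $T^{o(1)}$.
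- We examine two modifications. Using information about the whole parameter does not restore consistency. Mixing with Thompson Sampling gives asymptotic optimality on every instance.

## 2 Preliminaries

There are $K\ge2$ arms with mean vector $\mu\in\Theta^K$. We consider two reward models.

- **Bernoulli model.** Here $\Theta=(0,1)$ and $d(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$.
- **Gaussian model.** Rewards have unit variance, $\Theta=\mathbb R$, and $d(x,y)=(x-y)^2/2$.

The $n$-th pull of arm $a$ returns $X_{a,n}$, and these variables are independent. We write $A_t$ for the arm played in round $t$ and $N_a(t)$ for the number of pulls of arm $a$ in the first $t$ rounds. Probability and expectation on the instance $\mu$ are denoted by $\mathbb P_\mu$ and $\mathbb E_\mu$. With $\mu^\star=\max_a\mu_a$, the regret and the Lai–Robbins constant are

$$
R_T(\mu)=\sum_a(\mu^\star-\mu_a)\,\mathbb E_\mu N_a(T),
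\qquad
c^\star(\mu)=\sum_{a:\mu_a<\mu^\star}\frac{\mu^\star-\mu_a}{d(\mu_a,\mu^\star)}.
$$

**Definition 1.** A policy is *consistent* if $R_T(\mu)=o(T^\varepsilon)$ for all $\mu\in\Theta^K$ and all $\varepsilon>0$. It is *asymptotically optimal* if $R_T(\mu)/\log T\to c^\star(\mu)$ for all $\mu\in\Theta^K$.

Every consistent policy satisfies $\liminf_T R_T(\mu)/\log T\ge c^\star(\mu)$ (Lai and Robbins, 1985).

Nothing below depends on the labels of the arms, so we list the means in decreasing order. An instance has a *tied optimum* if $\mu_1=\mu_2$. It has a *tied runner-up* if $\mu_1>\mu_2=\mu_3$, and in that case we define

$$
r(\mu)=\frac{\log(1-\mu_1)}{\log(1-\mu_2)}>1\quad\text{(Bernoulli)},
\qquad
r(\mu)=1\quad\text{(Gaussian)}.
$$

The letters $c$ and $C$ denote positive constants that may change between lines. They may depend on the model, the instance, and fixed auxiliary parameters, but not on $n$, $t$, $T$, or the observed rewards.

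## 3 Bayesian Formulation

The learner represents the means by independent random variables $\theta_1,\dots,\theta_K$. In the Bernoulli model, each has a prior density with values in $[1/M,M]$ for some $M\ge1$. This includes the uniform prior. In the Gaussian model, each has a standard normal prior. The prior defines the policy, while regret is always evaluated at a fixed $\mu$.

Let $P_t$ and $E_t$ denote the posterior at the start of round $t$, and let $A^\star=\arg\max_a\theta_a$. Define

$$
p_t(a)=P_t(A^\star=a),\qquad m_t(a)=E_t[\theta_a],\qquad \Delta_t(a)=E_t\Big[\max_b\theta_b-\theta_a\Big].
$$

We also use the smallest posterior regret and the empirical gap,

$$
\delta_t=\min_a\Delta_t(a),\qquad \gamma_t(a)=\Delta_t(a)-\delta_t=\max_b m_t(b)-m_t(a).
$$

Let $Y_a$ be a fresh reward drawn with mean $\theta_a$. The two information gains of Russo and Van Roy (2018) that we study are

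$$
g_t(a)=I_t(A^\star;Y_a)
\qquad\text{and}\qquad
g_t(a)=\operatorname{Var}_t\big(E_t[\theta_a\mid A^\star]\big).
\tag{1}
$$

Both gains and all $\Delta_t(a)$ are positive. We extend $\Delta_t$ and $g_t$ linearly to distributions over arms. IDS draws $A_t$ from

$$
\pi_t\in\arg\min_\pi\Psi_t(\pi),\qquad \Psi_t(\pi)=\frac{\Delta_t(\pi)^2}{g_t(\pi)}.
$$

Unless stated otherwise, our results hold in both models, for both gains in (1), and for any measurable choice of minimizer.

The first lemma collects the properties of a single posterior that we need. We write $\Pi[f]$ for the integral of $f$ under $\Pi$.

**Lemma 1 (Posterior of one arm).** Consider an arm with true mean $x$, and let $\Pi_n$ be its posterior after $n\ge0$ pulls.

**(a)** Fix $\eta>0$, $z\in\Theta$ with $z>x$, and $0<d_0<d(x,z)$. For all large $n$, with probability at least $1-e^{-cn}$,
$$|\Pi_n[\theta]-x|\le\eta\quad\text{and}\quad\Pi_n(\theta\ge z)\le e^{-nd_0}.$$
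The same holds for $\Pi_n(\theta\le z)$ when $z<x$.

**(b)** For every $\varepsilon>0$, almost surely $\sup_n\Pi_n[|\theta|]<\infty$, and each of
$$(n+1)^{\varepsilon}\,\Pi_n(\theta\le x),\qquad (n+1)^{1/2+\varepsilon}\,\Pi_n[(\theta-x)_+],\qquad (n+1)\operatorname{Var}_{\Pi_n}(\theta)$$
has a positive infimum over $n$.

**(c)** Fix $z\in\Theta$ with $z<x$. For all small $q>0$,
$$\mathbb P\big(\exists n:\ \Pi_n(\theta>z)\le q\big)\le q\,e^{-c\sqrt{\log(1/q)}}.$$
In the Bernoulli model this probability is also at most $Cq^\rho\log(1/q)$, where $\rho=\log(1-x)/\log(1-z)$.

**(d)** Fix a compact set $J\subset\Theta$. For all $n$, all rewards, all $y\in J$, and all $t\ge3$,
$$\Pi_n(\theta>y)\le C(n+1)(\log t)\,\Pi_n[(\theta-y)_+]+t^{-2}.$$

All proofs are given in Appendix A.

## 4 Arms Selected by Information-Directed Sampling

We first bound the information gain. Let $\psi(u)=u\log^2(e^2/u)$, which is increasing and concave on $[0,1]$.

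**Lemma 2 (Information gain).** Let $\Gamma=4K$. In every round, $\Psi_t(p_t)\le\Gamma$. Moreover, for all arms $a$ and $\ell$,

$$
g_t(a)\le C\,\psi(p_t(a))
\qquad\text{and}\qquad
g_t(a)\le\frac{C\,\psi(1-p_t(\ell))}{N_a(t-1)+1}.
\tag{2}
$$

The bound on $\Psi_t(p_t)$ is the argument of Russo and Van Roy (2016). The first inequality in (2) says that an arm that is unlikely to be optimal carries little information. It relies on the independence of the arms.

The next lemma states the first-order conditions for the information ratio. The inequality $\Delta_t(\pi_t)\le2\delta_t$ is the known near-greediness of IDS (see Kirschner et al., 2020, 2021).

**Lemma 3 (Support of IDS).** Let $D_t=\Delta_t(\pi_t)$ and $G_t=g_t(\pi_t)$. For any positive information gain and every arm $a$,

$$
\frac{g_t(a)}{G_t}\le\frac{2\Delta_t(a)}{D_t}-1,
\tag{3}
$$

with equality if $\pi_t(a)>0$. In particular, $D_t\le2\delta_t$. For the gains in (1), every arm with $\gamma_t(a)>0$ satisfies

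$$
\pi_t(a)\le\frac{\Gamma g_t(a)}{2\gamma_t(a)^2},
\qquad\text{and}\qquad
\pi_t(a)=0\ \text{ whenever }\ g_t(a)<\frac{2\gamma_t(a)\delta_t}{\Gamma}.
\tag{4}
$$

The second part of (4) is a hard cutoff, which Thompson Sampling does not have. It is harmless if $\delta_t$ decays quickly. A tie prevents this decay.

**Lemma 4 (Posterior regret under a tie).** Suppose that $\mu_1=\mu_2$, and fix $\varepsilon>0$. Under any policy, there is an almost surely positive random variable $\xi$ such that $\delta_t\ge\xi\,t^{-1/2-\varepsilon}$ for all $t$.

Finally, as in the analysis of Thompson Sampling by Kaufmann et al. (2012), we control the probability that no optimal arm has been played polynomially often. Define

$$
F_t=\big\{N_i(t)<\sqrt t\ \text{ for every }i\text{ with }\mu_i=\mu^\star\big\}.
$$

**Lemma 5 (Finding an optimal arm).** If $\mu$ has no tied runner-up, then under IDS, for all large $t$,

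$$
\mathbb P_\mu(F_t)\le t^{-1}e^{-c\sqrt{\log t}}.
\tag{5}
$$

If $\mu$ has a tied runner-up, then

$$
\mathbb P_\mu(F_t)\le t^{-r(\mu)/2+o(1)}+t^{-1}e^{-c\sqrt{\log t}}.
\tag{6}
$$

The right-hand side of (5) is summable. The right-hand side of (6) is summable when $r(\mu)>2$.

## 5 Regret of Information-Directed Sampling with Tied Arms

Suppose that the optimum is tied. After $n$ pulls, a suboptimal arm has posterior probability about $e^{-nd(\mu_a,\mu^\star)}$ of being optimal. By Lemmas 2–4, IDS stops playing it once this probability falls below roughly $T^{-1/2}$.

**Theorem 1 (Tied optimum).** If $\mu_1=\mu_2$, then IDS satisfies

$$
\lim_{T\to\infty}\frac{R_T(\mu)}{\log T}=\frac{c^\star(\mu)}2.
$$

Moreover, $N_a(T)/\log T\to1/(2d(\mu_a,\mu^\star))$ in probability for every suboptimal arm $a$.

Whenever a suboptimal arm exists, this regret is below the Lai–Robbins bound, so IDS must pay for it on other instances. It pays when the neglected arm is in fact the best.

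**Theorem 2 (Tied runner-up).** If $\mu_1>\mu_2=\mu_3$, then IDS satisfies

$$
\lim_{T\to\infty}\frac{\log R_T(\mu)}{\log T}=\max\Big\{0,\ 1-\frac{r(\mu)}2\Big\}.
$$

Thus the regret is $T^{1/2+o(1)}$ on every such Gaussian instance. In the Bernoulli model, the exponent is positive exactly when $1-\mu_1>(1-\mu_2)^2$.

As an example, take three Bernoulli arms with uniform priors and means $(7/8,\,3/4,\,3/4)$. If the best arm begins with $n$ failures, its posterior probability of being optimal is about $4^{-n}$. For $n$ near $\frac12\log_4T$, this is about $T^{-1/2}$, and IDS turns to comparing the two tied arms until time $T$. The initial failures have probability $8^{-n}\approx T^{-3/4}$. Accordingly, Theorem 2 gives regret $T^{1/4+o(1)}$, whereas Thompson Sampling has logarithmic regret on the same instance.

At a given horizon, the tie need not be exact.

**Corollary 1 (Near ties).** Suppose that $\mu$ has a tied runner-up and $r(\mu)<2$. For every $\varepsilon>0$ and all large $T$, IDS satisfies

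$$
\inf_{\|\mu'-\mu\|_\infty\le T^{-1/2}}R_T(\mu')\ge T^{1-r(\mu)/2-\varepsilon}.
$$

All suboptimality gaps in this neighborhood are bounded away from zero. Hence IDS satisfies no uniform bound of the familiar form $C\sum_{a:\mu_a<\mu^\star}(\log T)/(\mu^\star-\mu_a)$, even over instances with distinct means.

## 6 Remaining Instances and Two Modifications

The next theorem shows that ties for first or second place are the only source of these effects.

**Theorem 3.** Suppose that $\mu_1>\mu_2$, and that either $\mu$ has no tied runner-up or $r(\mu)>2$. Then IDS satisfies $R_T(\mu)/\log T\to c^\star(\mu)$.

Theorems 1–3 cover every instance. For a Bernoulli tied runner-up with $r(\mu)=2$ exactly, they give $R_T(\mu)=T^{o(1)}$, and we do not determine a finer rate. Every $K\ge3$ admits a tied runner-up with $r(\mu)<2$, and $K=2$ admits no tied runner-up. This answers the question of Russo and Van Roy in both models.

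**Corollary 2.** IDS is asymptotically optimal if $K=2$. If $K\ge3$, it is not consistent.

A common alternative to (1) is the information about the whole parameter (Russo and Van Roy, 2018; Kirschner and Krause, 2018). This gain fails in the opposite direction, by exploring too much when the optimum is tied.

**Theorem 4 (Information about the parameter).** Suppose that $\mu_1=\mu_2$ and that some arm is suboptimal. Then IDS with $g_t(a)=I_t(\theta;Y_a)$ satisfies $R_T(\mu)\ge T^{1/2-o(1)}$.

Removing the cutoff in (4) is enough to repair the original policy.

**Theorem 5 (Mixing with Thompson Sampling).** Fix $\lambda\in(0,1]$, and let $\pi_t$ be the IDS distribution for either gain in (1). The policy that draws $A_t$ from $(1-\lambda)\pi_t+\lambda p_t$ is asymptotically optimal for every $K$. Its information ratio never exceeds that of Thompson Sampling.

## 7 Conclusion

We determined the growth exponent of the regret of Bayesian IDS on every instance of the Bernoulli and Gaussian models considered here. Where this exponent is zero, we also found the leading constant, apart from one boundary case. With three or more arms, IDS is not consistent. Comparing tied arms remains informative about the identity of the optimal action, although it cannot improve the reward, and this information displaces exploration that is needed. A small amount of posterior sampling removes the problem. The finer rate at $r(\mu)=2$ remains open.

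## A Supplementary Material

We use three published inequalities.

- **Monotone events** (Grimmett, 1999, Theorem 2.38). Let $h(p)$ be the probability of an increasing event of finitely many independent Bernoulli$(p)$ variables. Then $h(p^\rho)\le h(p)^\rho$ for $\rho\ge1$.
- **Log-concave tails** (Lovász and Vempala, 2007, Lemma 5.7). If a real variable $Z$ has a log-concave density and $EZ^2\le1$, then $P(|Z|>z)\le e^{1-z}$ for $z\ge0$.
- **Conditional entropy power inequality** (El Gamal and Kim, 2011, Chapter 2). If real variables $X$ and $W$ are conditionally independent given $U$, their differential entropies satisfy $e^{2h(X+W\mid U)}\ge e^{2h(X\mid U)}+e^{2h(W\mid U)}$.

In the Bernoulli model, the *reference posterior* after $n$ pulls with $S_n$ successes is $\operatorname{Beta}(S_n+1,n-S_n+1)$. The actual posterior density lies within a factor $M^2$ of the reference density. In the Gaussian model, both terms mean $N(S_n/(n+1),1/(n+1))$, where $S_n$ is the sum of the rewards.

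### A.1 Proof of Lemma 1

Let $f_n$ be the posterior density and $\hat x_n=S_n/n$. The likelihood is proportional to $e^{-nd(\hat x_n,\theta)}$. In both models $d(y,\theta)\ge(y-\theta)^2/2$, and $d(y,\theta)\le C(y-\theta)^2$ on compact subsets of $\Theta^2$. Thus, when $\hat x_n$ lies in a fixed compact subset of $\Theta$, the normalizing constant has order $n^{-1/2}$, and

$$
c\sqrt n\,f_0(\theta)e^{-nd(\hat x_n,\theta)}\le f_n(\theta)\le C\sqrt n\,f_0(\theta)e^{-nd(\hat x_n,\theta)}.
\tag{7}
$$

Since $f_0$ is bounded, this also gives $\Pi_n[|\theta-\hat x_n|]\le C/\sqrt n$.

**Part (a).** Choose $d_1\in(d_0,d(x,z))$. By a Chernoff bound, with probability at least $1-e^{-cn}$ we have $|\hat x_n-x|\le\eta/2$, $\hat x_n<z$, and $d(\hat x_n,z)\ge d_1$, with $\hat x_n$ in a fixed compact neighborhood of $x$. Then (7) gives $\Pi_n(\theta\ge z)\le C\sqrt n\,e^{-nd_1}$. Both claims follow for large $n$. The lower tail is symmetric.

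**Part (b).** By the law of the iterated logarithm, almost surely $|\hat x_n-x|\le C\sqrt{(\log\log n)/n}$ for all large $n$. Then (7) gives
$$f_n(\theta)\ge c\sqrt n\,(\log n)^{-C}\qquad\text{for }|\theta-x|\le2/\sqrt n.$$
Integrating over $[x-n^{-1/2},x]$ and over $[x+n^{-1/2},x+2n^{-1/2}]$ proves the first two lower bounds for large $n$.

We also have $f_n\le C\sqrt n$, which forces the variance to be at least $c/n$. The bound on $\Pi_n[|\theta|]$ follows from the sentence after (7). For each of the finitely many remaining $n$, all these quantities are positive and finite.

**Part (c), Bernoulli model.** Let $B_{n,z}$ be the distribution function of $\operatorname{Bin}(n,z)$. The reference posterior gives the event $\{\theta>z\}$ probability $B_{n+1,z}(S_n)\ge(1-z)B_{n,z}(S_n)$. Therefore $\Pi_n(\theta>z)\le q$ implies $B_{n,z}(S_n)\le Cq$.

Apply the inequality for monotone events to the failure indicators, using $(1-z)^\rho=1-x$. It gives $B_{n,x}(k)\le B_{n,z}(k)^\rho$ for every $k$. Taking the largest $k$ with $B_{n,z}(k)\le Cq$, we obtain
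$$\mathbb P\big(\Pi_n(\theta>z)\le q\big)\le Cq^\rho\qquad\text{for every }n.$$

By part (a), this probability is also at most $e^{-cn}$ when $q<1/2$ and $n$ is large. We sum the first bound over $n\le C\log(1/q)$ and the second over larger $n$. The total is at most $Cq^\rho\log(1/q)$. Since $\rho>1$, the other claimed bound follows.

**Part (c), Gaussian model.** Let $Q$ be the standard normal upper tail, and put $w=Q^{-1}(q)$. For small $q$, the event cannot occur at $n=0$. For $n\ge1$, it is the event $S_n\le(n+1)z-w\sqrt{n+1}$, whose probability is

$$
Q\Big(w\sqrt{1+1/n}+(x-z)\sqrt n-z/\sqrt n\Big).
$$

The argument of $Q$ is at least $w+(x-z)\sqrt n/2$. This is immediate for $n\ge2|z|/(x-z)$, and it holds for the finitely many smaller $n$ once $w$ is large.

Since $Q(w+h)\le Q(w)e^{-wh}$ for $w,h\ge0$, the sum over $n\ge1$ is at most $Cq\,e^{-w(x-z)/2}$. Finally, $w\ge\sqrt{\log(1/q)}$ for small $q$.

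**Part (d).** Write $p=\Pi_n(\theta>y)$.

In the Bernoulli model, the ratio of the reference density to $(1-\theta)^n$ is nondecreasing. Conditionally on $\theta>y$, the reference mean of $\theta-y$ is therefore at least its value under $\operatorname{Beta}(1,n+1)$, namely $(1-y)/(n+2)$. Hence
$$\Pi_n[(\theta-y)_+]\ge M^{-4}\,p\,\frac{1-y}{n+2}.$$

In the Gaussian model, we may assume $p>t^{-2}$. Then $w=Q^{-1}(p)$ satisfies $w_+\le2\sqrt{\log t}$. The normal hazard rate at $v$ is at most $1+v_+$, so $Q\ge p/e$ on $[w,\,w+1/(2+w_+)]$. Thus

$$
\Pi_n[(\theta-y)_+]=\frac1{\sqrt{n+1}}\int_w^\infty Q(v)\,dv\ge\frac{c\,p}{\sqrt{(n+1)\log t}}.
$$

Both bounds imply the claim. ∎

### A.2 Proof of Lemma 2

We drop the round index. Write $n_a$ for the current number of pulls of arm $a$, and let $v(a)=\operatorname{Var}(E[\theta_a\mid A^\star])$.

**Step 1: The information ratio.** By Cauchy–Schwarz,

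$$
\Delta(p)^2=\Big(\sum_ap(a)\big(E[\theta_a\mid A^\star=a]-m(a)\big)\Big)^2\le K\sum_ap(a)v(a).
$$

It remains to show that $I(A^\star;Y_a)\ge v(a)/4$. For Bernoulli rewards this follows from Pinsker's inequality. For Gaussian rewards, $Y_a$ is normal with variance $s^2\le2$. We then apply, to each conditional law of $Y_a$ given $A^\star$, the fact that a law with mean $y$ has divergence at least $(y-m)^2/(2s^2)$ from $N(m,s^2)$.

**Step 2: A bound for nearly constant variables.** Let $U$ take at most $K$ values, one of which, $j_0$, has probability $1-u$. Suppose that $\theta_a$ has its posterior law and that $U$ is independent of $Y_a$ given $\theta_a$. We claim that

$$
\max\big\{\operatorname{Var}(E[\theta_a\mid U]),\ I(U;Y_a)\big\}\le\frac{C\psi(u)}{n_a+1}.
\tag{8}
$$

Let $\sigma^2\le1/(n_a+1)$ be the reference variance, and put $Z=(\theta_a-m(a))/\sigma$. The reference posterior is log-concave, and its mean differs from $m(a)$ by at most $C\sigma$. Hence $P(|Z|>z)\le Ce^{-z}$. Splitting at $|Z|=\log(e^2/u)$ gives
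$$E\big[Z^2\mathbf 1\{U\ne j_0\}\big]\le C\psi(u).$$

Now use
$$\operatorname{Var}(E[Z\mid U])=\sum_j\frac{E[Z\mathbf 1\{U=j\}]^2}{P(U=j)}.$$
By Cauchy–Schwarz, the terms with $j\ne j_0$ sum to at most $E[Z^2\mathbf 1\{U\ne j_0\}]$. Since $EZ=0$, the term $j_0$ is at most $u/(1-u)$ times the same quantity. This handles $u\le1/2$, and for $u>1/2$ we use $EZ^2\le C$. In both cases,
$$\operatorname{Var}(E[\theta_a\mid U])\le C\sigma^2\psi(u).$$

For Bernoulli rewards, bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$I(U;Y_a)\le\frac{\operatorname{Var}(E[\theta_a\mid U])}{m(a)(1-m(a))}.$$
The Beta variance formula gives $\sigma^2\le M^4m(a)(1-m(a))/(n_a+3)$, and (8) follows.

For Gaussian rewards, put $\kappa=\sigma^2/(1+\sigma^2)=1/(n_a+2)$. The conditional entropy power inequality and convexity give

$$
e^{-2I(U;Y_a)}\ge\kappa e^{-2I(U;\theta_a)}+1-\kappa\ge e^{-2\kappa I(U;\theta_a)}.
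$$

Therefore $I(U;Y_a)\le\kappa H(U)\le\kappa u\log(eK/u)$, which again proves (8).

**Step 3: The two bounds in (2).** Taking $U=A^\star$ and $j_0=\ell$ proves the second bound.

For the first, let $B=\arg\max_{b\ne a}\theta_b$ and $U=\mathbf 1\{A^\star=a\}$. The variable $B$ is independent of $(\theta_a,Y_a)$, and $A^\star$ is a function of $(B,U)$. Consequently,

$$
I(A^\star;Y_a)\le I(U;Y_a\mid B),
\qquad
v(a)\le E\big[\operatorname{Var}(E[\theta_a\mid B,U]\mid B)\big].
$$

Apply (8) conditionally on $B$. By concavity, either gain is at most $C\,E[\psi(P(A^\star=a\mid B))]\le C\psi(p(a))$. ∎

### A.3 Proof of Lemma 3

The partial derivative of $\Psi_t$ in coordinate $a$, evaluated at $\pi_t$, is

$$
\Psi_t(\pi_t)\Big(\frac{2\Delta_t(a)}{D_t}-\frac{g_t(a)}{G_t}\Big).
$$

At a minimum over the simplex, every coordinate in the support has the smallest partial derivative. The $\pi_t$-average of the expression in parentheses is $1$. This proves (3) and its equality case. Applying (3) to an arm with $\Delta_t(a)=\delta_t$ gives $D_t\le2\delta_t$.

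For the gains in (1), Lemma 2 gives $G_t\ge D_t^2/\Gamma$. If $\pi_t(a)>0$, then

$$
g_t(a)=\frac{G_t}{D_t}\big(2\Delta_t(a)-D_t\big)\ge\frac{2\gamma_t(a)D_t}{\Gamma}.
$$

The two claims in (4) follow from $\pi_t(a)\gamma_t(a)\le D_t$ and $\delta_t\le D_t$, respectively. ∎

### A.4 Proof of Lemma 4

For any arm $b$, choose an optimal arm $i\ne b$. Posterior independence and $\mu_b\le\mu_i$ give

$$
\Delta_t(b)\ge E_t[(\theta_i-\theta_b)_+]\ge E_t[(\theta_i-\mu_i)_+]\;P_t(\theta_b\le\mu_b).
$$

Each arm has been pulled at most $t-1$ times. Apply Lemma 1(b) with $\varepsilon/2$ to both factors, and minimize over $b$. ∎

### A.5 Proof of Lemma 5

Fix $\eta>0$ small enough that distinct means differ by more than $4\eta$ and that $[\mu_a-2\eta,\mu_a+2\eta]\subset\Theta$ for all $a$. Throughout, $t$ is large and $L=\log^2t$.

**Step 1: A round concentrated on well-sampled arms.** This step holds for any policy. Let

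$$
Z_s=\frac1{N_{A_s}(s-1)+1},
\qquad
w_s=\sum_a\frac{\pi_s(a)}{N_a(s-1)+1},
$$

where $\pi_s$ is the distribution played in round $s$. Then $w_s$ is the conditional mean of $Z_s$, and $\sum_{s\le t}Z_s\le K(1+\log t)$.

Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\big(\sum_{s\le t}(w_s/2-Z_s)\big)$ is a supermartingale. By Markov's inequality, with probability at least $1-t^{-2}$ some round $s\le t$ satisfies

$$
w_s\le\frac{C\log t}{t}.
\tag{9}
$$

Let $\Pi_{a,n}$ be the posterior of arm $a$ after $n$ pulls. By Lemma 1(a) and a union bound, with probability at least $1-t^{-2}$,

$$
\Pi_{a,n}(|\theta-\mu_a|>\eta)\le t^{-2}\qquad\text{for all }a\text{ and all }n\ge L.
\tag{10}
$$

Let $\mathcal E_t$ be the event that both statements hold, so that $\mathbb P_\mu(\mathcal E_t^c)\le2t^{-2}$.

**Step 2: Every better arm is underestimated.** Work on $F_t\cap\mathcal E_t$. Fix a round $s$ satisfying (9), and write $n_a=N_a(s-1)$.

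The arms with $n_a<\sqrt t$ have total $\pi_s$-probability at most $(\sqrt t+1)w_s\le1/2$. Hence some arm $\ell$ has $n_\ell\ge\sqrt t$ and $\Delta_s(\ell)\le2D_s$. On $F_t$, this arm is suboptimal.

Put $x=\Delta_s(\ell)$ and $u=1-p_s(\ell)$. Lemma 2 and (9) give

$$
x^2\le4\Gamma G_s\le\frac{C\,\psi(u)\log t}{t}.
\tag{11}
$$

In particular, $x\le C\sqrt{(\log t)/t}$.

For every arm $i$ with $\mu_i>\mu_\ell$, posterior independence gives
$$x\ge\eta\,P_s(\theta_i>\mu_\ell+2\eta)\,P_s(\theta_\ell\le\mu_\ell+\eta).$$
Using (10) for arm $\ell$, we obtain

$$
P_s(\theta_i>\mu_\ell+2\eta)\le2x/\eta.
\tag{12}
$$

We bound the probability of this event separately for each possible $\ell$ and add the bounds.

**Step 3: At least two arms are better than $\ell$.** By (12), two fixed arms both experience the event in Lemma 1(c), with $z=\mu_\ell+2\eta$ and $q=C\sqrt{(\log t)/t}$. Each such event depends only on the reward sequence of its own arm, so the two are independent. Their joint probability is at most

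$$
q^2e^{-2c\sqrt{\log(1/q)}}\le t^{-1}e^{-c'\sqrt{\log t}}.
$$

When the optimum is tied, this covers every $\ell$.

**Step 4: Arm $\ell$ is a tied runner-up.** Apply Lemma 1(c) to arm 1 with the same $q$. The resulting bound is $t^{-r_\eta/2+o(1)}$. Here $r_\eta=1$ in the Gaussian model, and $r_\eta=\log(1-\mu_1)/\log(1-\mu_2-2\eta)$ in the Bernoulli model. The event $F_t$ does not depend on $\eta$, so letting $\eta\downarrow0$ proves (6).

**Step 5: Arm $\ell$ is the unique runner-up.** Here $\ell=2$, and no other arm has mean $\mu_\ell$. We improve the bound on $x$ by starting from
$$u\le\sum_{b\ne\ell}P_s(\theta_b>\theta_\ell).$$

If $n_b\ge L$, then (10) and (12) rule out $\mu_b>\mu_\ell$. Thus $\mu_b<\mu_\ell-4\eta$, and (10) gives $P_s(\theta_b>\theta_\ell)\le2t^{-2}$.

If $n_b<L$, condition on $\theta_\ell$ and apply Lemma 1(d) with $J=[\mu_\ell-\eta,\mu_\ell+\eta]$. Since $E_s[(\theta_b-\theta_\ell)_+]\le x$, this gives
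$$P_s(\theta_b>\theta_\ell)\le Cx\log^3t+2t^{-2}.$$

Suppose that $x\ge1/t$. Then $u\le Cx\log^3t$, and hence $\psi(u)\le Cx\log^5t$. Substituting into (11) yields
$$x\le\frac{C\log^6t}{t}.$$
This bound is trivial when $x<1/t$. By (12) and Lemma 1(c) with $q=C(\log^6t)/t$, the present case has probability at most $t^{-1}e^{-c\sqrt{\log t}}$. Together with Steps 1 and 3, this proves (5). ∎

### A.6 Counting Pulls and Changing Measure

**Counting pulls.** Fix a suboptimal arm $a$, a number $\varepsilon\in(0,1)$, and $0<d_0<d(\mu_a,\mu^\star)$. Choose $\eta>0$ such that $\mu^\star-\mu_a>3\eta$ and $d_0<d(\mu_a,\mu^\star-\eta)$.

Call round $t$ *clean* if the following two conditions hold.

1. Arm $a$ satisfies $|m_t(a)-\mu_a|\le\eta$ and $P_t(\theta_a\ge\mu^\star-\eta)\le e^{-d_0N_a(t-1)}$.
2. Some optimal arm $i$ satisfies $|m_t(i)-\mu^\star|\le\eta$ and $P_t(\theta_i\le\mu^\star-\eta)\le t^{-2}$.

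For fixed $\mu$, both conditions are determined before $A_t$ is drawn. Let $W_T$ count the pulls of $a$ in the non-clean rounds up to $T$.

Each value of $N_a(t-1)$ accounts for at most one pull of $a$. By Lemma 1(a), the expected number of pulls violating the first condition is therefore bounded.

Outside $F_{t-1}$, some optimal arm has at least $\sqrt{t-1}$ pulls. By Lemma 1(a) and a union bound over sample sizes, the second condition fails with probability at most $\mathbb P_\mu(F_{t-1})+Ce^{-c\sqrt t}$. Thus, under any policy,

$$
\mathbb E_\mu W_T\le C+\sum_{t<T}\mathbb P_\mu(F_t).
\tag{13}
$$

Put $n_T=(1+\varepsilon)(\log T)/d_0$, and let $\beta\in\{1/2,1\}$. Consider a clean round $t\le T$ with $N_a(t-1)\ge\beta n_T$. The two conditions give $\gamma_t(a)\ge\eta$ and
$$p_t(a)\le T^{-\beta(1+\varepsilon)}+t^{-2}\le2t^{-\beta(1+\varepsilon)}.$$
We have $\psi(p)\le Cp^{1-\varepsilon/4}$ and $(1+\varepsilon)(1-\varepsilon/4)\ge1+\varepsilon/2$. Hence (2) gives

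$$
\max\{p_t(a),\,g_t(a)\}\le Ct^{-\beta(1+\varepsilon/2)}.
\tag{14}
$$

For $\beta=1$, it follows from (4) that $\pi_t(a)\le Ct^{-1-\varepsilon/2}$, which is summable. Let $U_T$ count the pulls of $a$ in clean rounds $t\le T$ with $N_a(t-1)<n_T$. We conclude that

$$
\mathbb E_\mu N_a(T)\le\mathbb E_\mu U_T+C+\sum_{t<T}\mathbb P_\mu(F_t),
\qquad
U_T\le n_T+1.
\tag{15}
$$

**Changing measure.** The following argument is due to Lai and Robbins (1985). Let $\nu$ and $\nu'$ be instances that differ only in arm $a$. Fix $b>0$, and put $H_T=\{N_a(T)\le b\log T\}$.

Let $\Lambda_n$ be the log-likelihood ratio of $\nu_a$ to $\nu_a'$ on the first $n$ rewards of arm $a$. Then
$$\mathbb P_{\nu'}(H_T)=\mathbb E_\nu\big[e^{-\Lambda_{N_a(T)}}\mathbf 1_{H_T}\big].$$
By the strong law of large numbers, $\max_{n\le b\log T}\Lambda_n/\log T\to b\,d(\nu_a,\nu_a')$ almost surely under $\nu$. Therefore, for every $\zeta>0$,

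$$
\mathbb P_{\nu'}(H_T)\ge T^{-b\,d(\nu_a,\nu_a')-\zeta}\,\big(\mathbb P_\nu(H_T)-o(1)\big).
\tag{16}
$$

### A.7 Proof of Theorem 1

Fix a suboptimal arm $a$, and use the notation of Appendix A.6.

**Upper bound.** By Lemma 5, $\sum_t\mathbb P_\mu(F_t)<\infty$. By Lemma 4, $\delta_t\ge\xi t^{-1/2-\varepsilon/8}$ for all $t$, where $\xi>0$ almost surely.

Suppose that arm $a$ is pulled in a clean round $t\le T$ with $N_a(t-1)\ge n_T/2$. The cutoff in (4), together with (14) for $\beta=1/2$, requires

$$
\frac{2\eta\,\xi}{\Gamma}\,t^{-1/2-\varepsilon/8}\le g_t(a)\le Ct^{-1/2-\varepsilon/4}.
$$

Since $t>n_T/2$, this implies $\xi\le Cn_T^{-\varepsilon/8}$, an event whose probability tends to zero. Outside this event,
$$U_T\le n_T/2+1\qquad\text{and}\qquad N_a(T)\le n_T/2+1+W_T.$$

Because $U_T\le n_T+1$ always holds, (15) gives $\mathbb E_\mu N_a(T)\le n_T/2+o(\log T)$. By (13), $W_T/\log T\to0$ in probability. Letting $\varepsilon\downarrow0$ and $d_0\uparrow d(\mu_a,\mu^\star)$ proves the upper bound $1/(2d(\mu_a,\mu^\star))$, both in expectation and in probability.

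**Lower bound.** Fix $0<b<1/(2d(\mu_a,\mu^\star))$. Form $\mu'$ by raising the mean of arm $a$ to some $\mu_a'>\mu^\star$ with $b\,d(\mu_a,\mu_a')<1/2$.

Under $\mu'$, arm $a$ is the unique optimum, so $H_T\subset F_T$ for large $T$. This instance has a tied runner-up and $r(\mu')\ge1$. By (6),
$$\mathbb P_{\mu'}(H_T)\le T^{-1/2+o(1)}.$$
Taking $\zeta$ small in (16) now forces $\mathbb P_\mu(H_T)\to0$. This proves the lower bound in probability, and hence in expectation. Summing over suboptimal arms gives the regret limit. ∎

### A.8 Proofs of Theorem 2 and Corollary 1

**Upper bound.** Substituting (6) into (15) gives

$$
R_T(\mu)\le C\log T+C\sum_{t\le T}t^{-r(\mu)/2+o(1)}\le T^{\max\{0,\,1-r(\mu)/2\}+o(1)}.
$$

**Lower bound.** Choose $x\in\Theta$ with $x<\mu_2$. Let $\nu$ be the instance obtained from $\mu$ by lowering the mean of arm 1 to $x$. Under $\nu$, arms 2 and 3 are tied for the optimum and arm 1 is suboptimal.

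For any $b>1/(2d(x,\mu_2))$, Theorem 1 gives $\mathbb P_\nu(N_1(T)\le b\log T)\to1$. By (16),

$$
\liminf_{T\to\infty}\frac{\log\mathbb P_\mu(N_1(T)\le T/2)}{\log T}\ge-\frac{d(x,\mu_1)}{2\,d(x,\mu_2)}.
$$

Let $x\downarrow0$ in the Bernoulli model, or $x\to-\infty$ in the Gaussian model. In either case $d(x,\mu_1)/d(x,\mu_2)\to r(\mu)$. Hence

$$
\mathbb P_\mu(N_1(T)\le T/2)\ge T^{-r(\mu)/2-o(1)}.
\tag{17}
$$

On this event, suboptimal arms are pulled at least $T/2$ times. Thus $R_T(\mu)\ge T^{1-r(\mu)/2-o(1)}$.

In particular, $R_T(\mu)$ is eventually positive. It is also nondecreasing, so $\liminf_T\log R_T(\mu)/\log T\ge0$. This proves Theorem 2.

**Near ties.** Let $\|\mu'-\mu\|_\infty\le T^{-1/2}$. Let $\mathcal L$ be the likelihood ratio of $\mu$ to $\mu'$ on the first $T$ rewards of every arm.

For fixed $k>1$, the $k$-th moment under $\mu'$ of the likelihood ratio of one reward is $1+O(|\mu_a-\mu_a'|^2)$. Hence, for large $T$,
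$$\mathbb E_{\mu'}\mathcal L^k\le(1+C/T)^{KT}\le C,$$
uniformly in $\mu'$. Hölder's inequality then gives

$$
\mathbb P_{\mu'}(N_1(T)\le T/2)\ge c\;\mathbb P_\mu(N_1(T)\le T/2)^{k/(k-1)}.
$$

For large $T$, every other arm has gap at least $(\mu_1-\mu_2)/2$ under $\mu'$. Applying (17) with $k$ sufficiently large proves Corollary 1. ∎

### A.9 Proof of Theorem 3

Under the hypotheses, Lemma 5 gives $\sum_t\mathbb P_\mu(F_t)<\infty$. By (15), $\mathbb E_\mu N_a(T)\le n_T+C$ for every suboptimal arm $a$. Letting $\varepsilon\downarrow0$ and $d_0\uparrow d(\mu_a,\mu^\star)$ proves the upper bound.

For the lower bound, fix $0<b<1/d(\mu_a,\mu^\star)$. Raise the mean of arm $a$ to $\mu_a'>\mu^\star$ with $b\,d(\mu_a,\mu_a')<1$. The new instance $\mu'$ has arm $a$ as its unique optimum and arm 1 as its unique runner-up.

Thus (5) gives $\mathbb P_{\mu'}(H_T)\le1/T$ for large $T$, and (16) forces $\mathbb P_\mu(H_T)\to0$. It follows that $\liminf_T\mathbb E_\mu N_a(T)/\log T\ge b$, as required. ∎

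### A.10 Proof of Theorem 4

Let $V=\operatorname{Var}_t(\theta_a)$. For Gaussian rewards, $g_t(a)=\frac12\log(1+V)$ with $V\le1$. For Bernoulli rewards, Pinsker's inequality and the $\chi^2$ bound give
$$2V\le g_t(a)\le\frac{V}{m_t(a)(1-m_t(a))}.$$
With the variance estimates of Appendix A.2, both models satisfy

$$
\frac{\operatorname{Var}_t(\theta_a)}4\le g_t(a)\le\frac{C}{N_a(t-1)+1}.
$$

Fix a suboptimal arm $a$ and $\varepsilon>0$. By Lemmas 1(b) and 4, there is an almost surely positive $\xi$ such that, for all $s$,

$$
g_s(a)\ge\frac{\xi}{N_a(s-1)+1},
\qquad
\Delta_s(a)\le\frac1\xi,
\qquad
\delta_s\ge\xi s^{-1/2-\varepsilon}.
$$

By (9), with probability at least $1-T^{-2}$ some round $s\le T$ has $G_s\le C(\log T)/T$. In that round, (3) gives

$$
\frac{\xi}{N_a(T)+1}\le g_s(a)\le\frac{2G_s\Delta_s(a)}{\delta_s}\le C\xi^{-2}\,T^{-1/2+\varepsilon}\log T.
$$

Hence $N_a(T)\ge T^{1/2-2\varepsilon}$ with probability tending to one. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

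### A.11 Proof of Theorem 5

The function $\Psi_t$ is convex and $\Psi_t(\pi_t)\le\Psi_t(p_t)$. This proves the claim about the information ratio. For the regret, we may assume that some arm is suboptimal.

**Step 1: The mixture satisfies (5) on every instance.** Use $\eta$, $L$, and $\mathcal E_t$ from Appendix A.5, with $w_s$ computed from the mixture. On $F_t\cap\mathcal E_t$, fix a round $s$ satisfying (9), and write $n_b=N_b(s-1)$. The mixture plays each arm $b$ with probability at least $\lambda p_s(b)$, so

$$
p_s(b)\le\frac{C(n_b+1)\log t}{t}\qquad\text{for every }b.
\tag{18}
$$

Let $\mathcal U$ consist of the optimal arms together with all arms that have $n_b<L$. Put $z=\mu^\star-2\eta$. By (10), with posterior probability at least $1/2$, every arm outside $\mathcal U$ has $\theta_b\le z$. This event is independent of $\theta_1$, so

$$
P_s(\theta_1>z)\le2\sum_{b\in\mathcal U}p_s(b).
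\tag{19}
$$

On $F_t$, every arm in $\mathcal U$ has fewer than $\sqrt t$ pulls. Thus (18) and (19) give $P_s(\theta_1>z)\le C(\log t)/\sqrt t$. By (10), this forces $n_1<L$.

The same argument applies to each optimal arm, so every arm in $\mathcal U$ has fewer than $L$ pulls. Applying (18) and (19) again gives
$$P_s(\theta_1>z)\le\frac{C\log^3t}{t}.$$
Lemma 1(c) now proves (5).

**Step 2: The regret.** By (4) and (14), the mixture plays arm $a$ with probability at most $Ct^{-1-\varepsilon/2}$ in every clean round $t\le T$ with $N_a(t-1)\ge n_T$. Hence (15) holds for the mixture.

By Step 1, $\limsup_TR_T(\mu)/\log T\le c^\star(\mu)$ on every instance. The mixture is therefore consistent, and the Lai–Robbins lower bound gives the matching limit. ∎
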